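# The Exact Phase Transition for Recovering Nonnegative Weights from Random Rank-One Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$-sparse nonnegative weights from a mixture of $N$ outer products of $n$-dimensional complex Gaussian vectors. Nonnegative least-squares is known to succeed for $s\lesssim n^2/\log^2(N/n^2)$. We determine the true limit, including its constant, for every $N\geq n^{2+c}$, both for a fixed support and uniformly over all supports. For subexponential $N$ the two thresholds are $n^2/(2\log(N/n^2))$ and $n^2/(2e\log(N/n^2))$. For $N=e^{Rn}$ these formulas fail, and the thresholds follow two new explicit curves. The curves reach the rank bound $s\approx n$ at $R=1$ and $R\approx0.254$, respectively. Recovery is robust up to the uniform threshold, with dimension-free constants, if $R<\log 2$. For $R>\log2$ no estimator has this robustness. The proof constructs dual certificates by determinant maximization and reduces their failure probability to the tail of a single Wishart determinant.

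## I. Introduction

A sparse vector can often be reconstructed from far fewer linear observations than it has entries. If the vector is nonnegative, the sign constraint can replace the usual $\ell^1$-regularization, and no knowledge of the noise level is needed [3]. For $m\times N$ matrices with independent Gaussian entries, the reach of nonnegative recovery is well understood. When $N\gg m$ is subexponential, Donoho and Tanner [2] showed that the threshold for a typical support is $m/(2\log(N/m))$, and that all supports are recovered up to $m/(2e\log(N/m))$.

Much less is known in covariance matching, where the columns are rank-one matrices $a_ia_i^*$ with $a_i\in\mathbb C^n$. The attraction of this model is that more than $n$ weights can be identified [4]. Restricted isometry estimates give recovery for $s\lesssim n^2/\log^2(N/n^2)$. This was shown for spherical vectors by Fengler, Haghighatshoar, Jung and Caire [5], see also [6], and for subgaussian entries with $\log N\lesssim n$ by Jaensch and Jung [1], whose paper is our starting point. For exponential $N$ their condition allows only bounded $s$, although linear algebra already gives exact recovery for $s<n$.

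A phase transition is visible in the experiments of [1] and of Chen, Sohrabi, Liu and Yu [7]. For a fixed support and $N\asymp n^2$, Luo, Ma, Xu and Wang [8] predicted its position from a universality conjecture. Specially designed dictionaries behave differently and can reach $s\asymp n^2$ for any $N$ [9].

Here we locate both the fixed-support and the uniform transition of the Gaussian model, from polynomial to arbitrarily large $N$. Our certificates are variants of John's ellipsoid [10]. Log-determinants also appear, as barriers in a universality argument, in recent work on ellipsoid fitting [11]. We make no comparison with an unstructured matrix, which would give the wrong answer for exponential $N$. Instead we count optimality conditions directly, in the spirit of the Kac–Rice formula. The converse uses three known ideas: the relation between half-space depth and random convex hulls [12], a truncated second moment as in [13], and its amplification by concentration [14].

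## II. Main Results

We observe $Y=\mathcal A(x)+E$ with $x\in\mathbb R^N_{\ge0}$ and consider *nonnegative least-squares* (NNLS),
$$x^\sharp\in\arg\min_{z\ge0}\|\mathcal A(z)-Y\|_F .$$
We write $\|\cdot\|_F,\|\cdot\|_o,\|\cdot\|_*$ for the Frobenius, operator and trace norms, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The error of best $s$-term approximation in $\ell^1$ is $\sigma_s(x)_1$. "W.h.p." means with probability tending to one as $n\to\infty$.

**Model 1.** Let $a_1,\dots,a_N\sim\mathcal{CN}(0,I_n)$ be independent and let $\mathcal A(x)=\sum_ix_ia_ia_i^*$. We assume $N\ge n^{2+c}$ for a fixed $c>0$ and put
$$L=\log(N/n^2),\qquad R=L/n .$$

**Definition 1.** A set $S\subset[N]$ is *recoverable* if every $x\ge0$ supported in $S$ is the only solution $z\geq0$ of $\mathcal A(z)=\mathcal A(x)$. The weak threshold $s_{\rm W}$ is the largest $s$ for which $[s]$ is recoverable. The strong threshold $s_{\rm S}$ is the largest $s$ for which all sets of size $s$ are recoverable.

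Geometrically, $s_{\rm S}$ is the neighborliness of the convex hull of $N$ random pure states. Testing against the projection onto $\{a_i:i\in S\}^\perp$ shows that almost surely
$$n-1\le s_{\rm S}\le s_{\rm W}. \tag{1}$$

For $t\ge1$ define the decreasing function
$$\ell(t)=1+(t-1)\log\Big(1-\frac1t\Big)=\sum_{k\ge1}\frac{1}{k(k+1)t^k}.$$
It satisfies $\ell(1)=1$ and $\frac1{2t}\le\ell(t)\le\frac1t$. Set
$$\alpha_{\rm W}(R)=\min\{\alpha\ge1:\ell(\alpha)\le R\},$$
$$\alpha_{\rm S}(R)=\min\Big\{\alpha\ge1:\int_\alpha^\infty(\ell(t)-R)_+\,dt\le\alpha R\Big\}.$$

**Theorem 1.** *In Model 1,*
$$\frac{s_{\rm W}}{n\,\alpha_{\rm W}(R)}\to1\qquad\text{and}\qquad\frac{s_{\rm S}}{n\,\alpha_{\rm S}(R)}\to1$$
*in probability. In particular, if $\log N=o(n)$, then*
$$s_{\rm W}\sim\frac{n^2}{2\log(N/n^2)},\qquad s_{\rm S}\sim\frac{n^2}{2e\log(N/n^2)}.$$

Our second result shows that robustness to noise does not lower the threshold.

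**Theorem 2.** *In Model 1 assume $R\to R_0\in[0,\log2)$. Let $\delta\in(0,1)$ and $s\le(1-\delta)n\alpha_{\rm S}(R)$. There is $C=C(c,\delta,R_0)$ such that w.h.p., for all $x\ge0$ and all $E$, every NNLS solution obeys*
$$\|x^\sharp-x\|_1\le C\sigma_s(x)_1+C\,\frac{\|E\|_F}{\sqrt L}. \tag{2}$$

Near the threshold we have $1/\sqrt L\asymp\sqrt s/n$. Thus (2) is the $\ell^1$ estimate of [1, Theorem 2], extended to the largest possible sparsity. The restriction on $R_0$ is also sharp.

**Theorem 3.** *Let $N\ge(2+c)^n$ and fix $\alpha,\varepsilon\in(0,1)$. W.h.p. there are nonnegative $\alpha n$-sparse vectors $x\ne x'$ with*
$$\|\mathcal A(x-x')\|_F\le\varepsilon\sqrt n\,\|x-x'\|_1 .$$
*Hence no estimator satisfies (2) with $s=\lceil\alpha n\rceil$ and a fixed $C$.*

The theorems also hold for vectors uniform on the sphere of radius $\sqrt n$. Indeed, recoverability depends only on the directions of the $a_i$, and for bounded $R$ all their norms are w.h.p. comparable to $\sqrt n$. Unlike [1], we do not treat general subgaussian entries, $\ell^2$ errors, or the range $N=n^{2+o(1)}$.

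### A. Motivating Application

In covariance-based random access [5], [7], each active device transmits one of $N$ sequences of length $n$, and a large antenna array estimates $\mathcal A(x)$. In unsourced access the sequence encodes the message, so $B$ bits require $N=2^B$. Exponential $N$ therefore corresponds to a positive rate per device.

Theorem 1 gives the number of devices that NNLS can serve with unlimited antennas. This number exceeds $n$ by a constant factor for typical messages precisely below $\log_2e\approx1.44$ bits per symbol. For all message sets simultaneously, the corresponding limit is about $0.37$ bits per symbol. Above the thresholds two nonnegative vectors have the same covariance. The same limits thus apply to maximum likelihood over the nonnegative orthant.

## III. A Generic Recovery Guarantee via Separating Matrices

**Definition 2.** A Hermitian matrix $T$ *separates* $S$ if $a_i^*Ta_i\le-1$ for $i\in S$ and $a_j^*Ta_j\ge1$ for $j\notin S$.

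If $S$ is the set of negative entries of $v$, such a matrix gives
$$\|v\|_1\le\langle T,\mathcal A(v)\rangle. \tag{3}$$
We write $\rho_J=|J|^{-1}\sum_{j\in J}a_ja_j^*$ and $\rho_m=\rho_{[m]}$.

**Lemma 1.** *Let $s<s'\le N/2$. Suppose every set of size at most $s'$ is separated by some $T$ with $\|T\|_F\le\tau$ and $\max_{|J|=s'}\langle T,\rho_J\rangle\le\kappa$. Then, for all $x\geq0$ and $E$,*
$$\|x^\sharp-x\|_1\le\Big(1+\kappa+\frac{\kappa s'}{s'-s}\Big)\sigma_s(x)_1+2\tau\|E\|_F .$$

*Proof.* Obtain $r$ from $x$ by setting its $s'$ largest entries to zero. Then $\|r\|_1\le\sigma_s(x)_1$ and $\|r\|_\infty\le\sigma_s(x)_1/(s'-s)$. The vector $v=x^\sharp-x+r$ has at most $s'$ negative entries. Let $T$ separate them and put $w_j=a_j^*Ta_j$. Since $\|\mathcal A(x^\sharp-x)\|_F\le2\|E\|_F$, (3) gives
$$\|v\|_1\le2\tau\|E\|_F+\langle w,r\rangle .$$
The $s'$ largest entries of $w$ are positive with sum at most $\kappa s'$, and the others are at most $\kappa$. Hence $\langle w,r\rangle\le\kappa s'\|r\|_\infty+\kappa\|r\|_1$. ∎

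## IV. The Rank-One Gaussian Case

By passing to subsequences we may assume $R\to R_0$. A set that is not recoverable remains so when columns are added, and $\alpha_{\rm W}=\alpha_{\rm S}=1$ for $R\ge1$. In view of (1), we may therefore assume $R_0\le1$.

To treat $R_0=0$ and $R_0>0$ together, we measure sparsity in units of $n^2/L$. For $u>R_0$ put
$$\lambda(u)=\lim\frac{\ell(u/R)}R=\sum_{k\ge1}\frac{R_0^{k-1}}{k(k+1)u^k},\qquad \Lambda(u)=\int_u^\infty(\lambda(v)-1)_+\,dv .$$
By continuity and strict monotonicity, $R\alpha_{\rm W}(R)$ and $R\alpha_{\rm S}(R)$ converge to
$$u_{\rm W}=\inf\{u>R_0:\lambda(u)\le1\},\qquad u_{\rm S}=\inf\{u>R_0:\Lambda(u)\le u\}.$$
We have $0<u_{\rm S}\le u_{\rm W}\le1$. For $R_0=0$ we get $\lambda(u)=1/(2u)$, hence $u_{\rm W}=1/2$ and $u_{\rm S}=1/(2e)$.

If $s\sim un^2/L$ with $u>R_0$, then $\liminf s/n>1$ and $s=o(n^2)$. For $k=o(n^2)$,
$$\binom Nk\le e^{kL}(en^2/k)^k=e^{kL+o(n^2)}. \tag{4}$$
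Chernoff's bound gives a constant $C_1$ such that w.h.p.
$$n/C_1\le\|a_j\|_2^2\le C_1n\quad\text{for all }j. \tag{5}$$

### A. Three Auxiliary Estimates

For $\Sigma\succ0$ let
$$D(\Sigma)=\operatorname{tr}\Sigma-n-\log\det\Sigma\ \ge0 .$$
This convex function is the relative entropy of $\mathcal{CN}(0,\Sigma)$ with respect to $\mathcal{CN}(0,I)$. From $D(G^{1/2}\rho G^{1/2})\ge0$ we obtain
$$\log\det G\le\langle G-I,\rho\rangle+D(\rho)\qquad(G,\rho\succ0). \tag{6}$$
We also use the following scalar inequality and its consequence:
$$\sigma-1-\log\sigma\ge\frac{(\sigma-1)^2}{2\max\{1,\sigma\}},\qquad \|\Sigma-I\|_*\le\sqrt{2nD(\Sigma)}+2D(\Sigma). \tag{7}$$

For $m\ge n$, the complex Wishart law [17] says that $\rho_m$ has density
$$\gamma_m\,e^{-mD(\Sigma)}\det\Sigma^{-n},\qquad\gamma_m=\frac{(m/e)^{nm}}{\Gamma_n(m)}, \tag{8}$$
where $\Gamma_n(m)=\pi^{n(n-1)/2}\prod_{l=0}^{n-1}\Gamma(m-l)$.

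**Lemma 2.** *Let $s\sim un^2/L$ and $b\sim vn^2/L$ with $u,v>R_0$, and let $\delta\in(0,1]$.*

*(a) We have $\log(\gamma_b/\gamma_s)=n^2\big(\int_u^v\lambda+o(1)\big)$, and $D(\rho_s)/L\to\lambda(u)$ in probability.*

*(b) $\mathbb P[D(\rho_s)\le(1+\delta)L]\le\exp(-(\Lambda(u)-\delta-o(1))n^2)$.*

*(c) There are constants $C_0,K\ge1$ such that w.h.p. $D(\rho_J)\le C_0L$ for all $|J|=s$, and $D(\rho_J)\le(1+\delta)L$ for all $|J|=\lceil Kn^2/L\rceil$.*

**Lemma 3.** *Let $R_0<\log2$. For every $K$ there is $c_K>0$ such that w.h.p.*
$$\|\mathcal A(z)-\tau I\|_*\ge c_K\sqrt{nL}\,\|z\|_1$$
*for all $\tau\in\mathbb R$ and all $z\in\mathbb R^N$ with at most $Kn^2/L$ nonzero entries.*

These two lemmas are proved in Appendices A and B. The third estimate is an identity whose right-hand side does not depend on the weights. It will let us treat arbitrary Lagrange multipliers as if they were all equal.

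**Lemma 4.** *Let $p\in\mathbb R^s_{\ge0}$ have at least $n$ positive entries. For measurable $f\ge0$,*
$$\pi^{-ns}\int_{\mathbb C^{n\times s}}\frac{f(A\operatorname{diag}(p)A^*)}{\det(AA^*)^{s}}\,dA=\frac1{\Gamma_n(s)}\int_{X\succ0}\frac{f(X)}{\det X^{n}}\,dX .$$

*Proof.* Write $A=W^{1/2}V$ with $VV^*=I$. By the Wishart formula, the measure on the left is $\Gamma_n(s)^{-1}\det W^{-n}\,dW\,dV$, where $dV$ is the uniform probability measure. We may replace $V$ by $UV$ with a Haar unitary $U$.

By the case $s=n$ of the same formula, $g=W^{1/2}U$ is then distributed according to a multiple of $|\det g|^{-2n}dg$. This measure is invariant under right multiplication by the invertible matrix $(V\operatorname{diag}(p)V^*)^{1/2}$. Hence $gV\operatorname{diag}(p)V^*g^*$ may be replaced by $gg^*=W$. ∎

### B. Construction of Separating Matrices

**Proposition 4.** *Let $R_0<\log2$, $R_0<u<u_{\rm W}$, $s\sim un^2/L$ and $0<\delta\le1/4$. There are a constant $C$ and an event $\Omega$, which holds w.h.p., with the following property. For large $n$ and each $S$ of size $s$, the probability that $\Omega$ holds but no $T$ with*
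$$\|T\|_F\le C/\sqrt L,\qquad\max_{|J|=s}\langle T,\rho_J\rangle\le C \tag{9}$$
*separates $S$ is at most $\exp(-(\Lambda(u)-8\delta)n^2)$.*

*Proof.* Let $\Omega$ be the event on which (5), Lemma 2(c), and Lemma 3 with $K+2$ hold. For large $n$ we have $L\le n$ and $sL\le n^2$. Small constants $\eta\le\delta$ and $\varepsilon\le1/2$ will be fixed in Steps 2 and 4. Steps 1–3 are deterministic on $\Omega$.

*Step 1: A path of concave programs.* To $Q\succ0$ we associate the commuting matrices
$$\Sigma=Q^{-1},\qquad P=((1-\varepsilon)I+\varepsilon Q)^{-1},\qquad H=(Q-I)P=\frac{I-P}{\varepsilon},$$
$$G=I+(1-\varepsilon)H=((1-\varepsilon)\Sigma+\varepsilon I)^{-1}.$$
The matrix $H$ is a bounded substitute for $Q-I$. It is operator concave in $Q$, with $dH=P\,dQ\,P$, and
$$H\preceq Q-I,\qquad\|H\|_o\le1/\varepsilon,\qquad PQP\preceq2G .$$

Let $\xi_1,\dots,\xi_N$ be auxiliary independent variables, uniform on $[0,1]$. For $t\in[-n^2,\eta L]$ let $Q_t$ maximize
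$$f_t(Q)=\log\det Q-n\max_{j\notin S}\,(t-\xi_j-a_j^*Ha_j)_+$$
subject to $a_i^*(Q-I)a_i\le-\xi_i$ for $i\in S$. The feasible set is bounded and has interior points, and $f_t$ is strictly concave. So $Q_t$ exists, is unique, and has multipliers $p_i\ge0$ $(i\in S)$ and $q_j\ge0$ $(j\notin S)$ with
$$\Sigma=\sum_ip_ia_ia_i^*-P\Big(\sum_jq_ja_ja_j^*\Big)P . \tag{10}$$
If $p_i>0$, the $i$th constraint is tight. If $q_j>0$, then $a_j^*Ha_j\le t-\xi_j$. If the penalty is positive, then $\sum_jq_j=n$.

Let $t$ run through a grid of $O(n^6)$ points with mesh at most $n^{-4}$ that contains both endpoints. Put $\varphi_t=\log\det G_t$. For neighboring points $t,t'$, optimality gives
$$D(Q_t^{-1/2}Q_{t'}Q_t^{-1/2})\le f_t(Q_t)-f_t(Q_{t'})\le2n^{-3}.$$
Thus $Q_{t'}$ lies between $(1\pm O(n^{-3/2}))Q_t$, and $|\varphi_t-\varphi_{t'}|=o(1)$.

*Step 2: Bounding the multipliers.* Call $t$ *regular* if $t=-n^2$ or $\varphi_t>(1+2\delta)L$. At a regular point, fewer than $\lceil Kn^2/L\rceil$ of the $q_j$ are positive. Indeed, $q=0$ at $t=-n^2$. Elsewhere, a set $J$ of that many positive entries would give $\varphi_t\le\eta L+D(\rho_J)\le(1+2\delta)L$ by (6).

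Let $\zeta=\|p\|_1+\|q\|_1$. Pair (10) with $Q-I$ and use $P(Q-I)P=H-\varepsilon H^2$ and $\eta L\ge1$. This gives
$$\operatorname{tr}\Sigma-n+\varepsilon\sum_jq_j\|Ha_j\|_2^2\le\eta L\zeta . \tag{11}$$
By (6) and the constraints, $\log\det Q\le D(\rho_S)\le C_0L$. Adding the two inequalities,
$$D(\Sigma)+\varepsilon\sum_jq_j\|Ha_j\|_2^2\le\omega L,\qquad\omega:=C_0+\eta\zeta . \tag{12}$$
Since $Pa_j=a_j-\varepsilon Ha_j$, Cauchy–Schwarz and (12) yield
$$\|\mathcal A(p-q)-\Sigma\|_*\le2\sqrt{C_1n\zeta\omega L}+\omega L .$$
At a regular point Lemma 3 applies to $p-q$. Together with (7) and $L\le n$, it gives
$$c_{K+2}\,\zeta\le\sqrt{2\omega}+3\omega+2\sqrt{C_1\zeta\omega}.$$
Hence $\zeta\le C'\omega$, with $C'\ge1$ independent of $\eta$ and $\varepsilon$. Put $C_2=2C'C_0$ and $\eta=\delta/C_2$. Then at every regular point
$$\zeta\le C_2,\qquad\operatorname{tr}\Sigma\le n+\delta L,\qquad D(\Sigma)\le(C_0+1)L. \tag{13}$$
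In particular, the penalty vanishes at regular points.

*Step 3: A successful path.* Suppose $\varphi_t>(1+3\delta)L$ on the whole grid. At $t=\eta L$ we then have $a_i^*Ha_i\le0$ on $S$ and $a_j^*Ha_j\ge\eta L-1$ outside $S$.

An eigenvalue $\sigma$ of $\Sigma$ corresponds to the eigenvalue $h=(1-\sigma)/\sigma'$ of $H$, where $\sigma'=(1-\varepsilon)\sigma+\varepsilon\ge\varepsilon\max\{1,\sigma\}$. Also $h\le1-\sigma+(1-\sigma)^2/\sigma'$. By (7), (13) and $n-\operatorname{tr}\Sigma\le\log\det Q$, both $\|H\|_F^2$ and $\operatorname{tr}H$ are at most a constant times $L$.

Applying (6) to $I-\varepsilon H/2$ gives, for $|J|=s$,
$$\tfrac\varepsilon2\langle H,\rho_J\rangle\le C_0L+\tfrac\varepsilon2\operatorname{tr}H+\tfrac{\varepsilon^2}4\|H\|_F^2 .$$
Consequently, a constant multiple of $L^{-1}\big(H-\frac{\eta L}{2C_1n}I\big)$ separates $S$ and satisfies (9).

If instead $\varphi_t\le(1+3\delta)L$ somewhere, consider the first such grid point. It is regular by Step 1. It remains to show that such a stopping point is unlikely.

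*Step 4: Prescribed multipliers.* Fix $S_1\subset S$ with $|S_1|\ge n$, and $J\subset S^c$ with $|J|=k\le Kn^2/L$. Fix a positive vector $z=(p,q)$ on $S_1\cup J$ with $\|z\|_1\le C_2$. The strictly concave function
$$\mathcal L_z(Q)=\log\det Q-\sum_ip_ia_i^*(Q-I)a_i+\sum_jq_ja_j^*Ha_j$$
almost surely has a unique maximizer $Q(z)$, characterized by (10). Let $\mathcal E(z)$ be the event that, at $Q(z)$:

1. $a_i^*Qa_i\le\|a_i\|_2^2\le C_1n$ for all $i\in S$;
2. $a_j^*Ga_j\le\|a_j\|_2^2+\eta L\le2C_1n$ for all $j\in J$;
3. $\operatorname{tr}\Sigma\le n+\delta L$ and $D(G^{-1})\le(1+4\delta)L$;
4. $\log\det G\ge(1+2\delta)L$, unless $k=0$.

The multipliers at a stopping point satisfy these conditions. There $|S_1|\ge n$ follows from (10). We claim that, uniformly in $z$,
$$\mathbb P[\mathcal E(z)]\le e^{-kL+3\delta n^2}\;\mathbb P[D(\rho_s)\le(1+4\delta)L]. \tag{14}$$

Let $A$ and $B$ contain the columns indexed by $S$ and $J$. By condition 1 and the inequality $y^se^{-y}\le(s/e)^s$,
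$$e^{-\|A\|_F^2}\le e^{-\operatorname{tr}(QAA^*)}\le(s/e)^{ns}\,\frac{\det\Sigma^{s}}{\det(AA^*)^s}. \tag{15}$$
We use this bound for the Gaussian density of $A$ and then drop condition 1.

For fixed $B$, equation (10) reads
$$A\operatorname{diag}(p)A^*=F(\Sigma):=\Sigma+PWP,\qquad W=B\operatorname{diag}(q)B^* .$$
By existence and uniqueness of the maximizer, $F$ is a bijection of the positive definite cone. We can therefore apply Lemma 4 and substitute $X=F(\Sigma)$. Note that $\det X\ge\det\Sigma$.

To bound the Jacobian, use $P=\Sigma G$ and $dP=\varepsilon G\,d\Sigma\,G$. After conjugation by $Z\mapsto\Sigma^{1/2}Z\Sigma^{1/2}$, the differential of $F$ becomes
$$Z\mapsto Z+\varepsilon(GZ\widetilde W+\widetilde WZG),\qquad\widetilde W=\Sigma^{1/2}GWG\Sigma^{1/2}.$$
The second summand is a positive semidefinite operator on Hermitian matrices, with trace $2\varepsilon\operatorname{tr}G\operatorname{tr}\widetilde W$. The Jacobian is at most the exponential of this trace.

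By condition 2,
$$\operatorname{tr}\widetilde W=\langle PQP,W\rangle\le4C_1C_2n .$$
All eigenvalues of $G^{-1}$ are at least $\varepsilon$. Since $D(G^{-1})\le2n$, at most $2n/(\frac12\log\frac1\varepsilon-1)$ of them are below $\sqrt\varepsilon$. Hence, for small $\varepsilon$,
$$\varepsilon\operatorname{tr}G\le\sqrt\varepsilon\,n+\frac{2n}{\frac12\log\frac1\varepsilon-1}.$$
Fix $\varepsilon$ so small that the Jacobian is at most $(1-\varepsilon)^{n^2}e^{\delta n^2}$.

Next integrate over $B$ with $\Sigma$ fixed. By conditions 2 and 4, each column contributes at most
$$\pi^{-n}\int e^{\eta L-b^*Gb}\,db=\frac{e^{\eta L}}{\det G}\le e^{-L}.$$
With $\Sigma'=G^{-1}$ and $d\Sigma'=(1-\varepsilon)^{n^2}d\Sigma$, we have shown
$$\mathbb P[\mathcal E(z)]\le e^{-kL+\delta n^2}\,\gamma_s\int_{\text{condition 3}}\det\Sigma^{s-n}\,d\Sigma' .$$
On this domain, concavity and $\log\det\Sigma\le\operatorname{tr}\Sigma-n$ give
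$$\log\det\Sigma\le\log\det\Sigma'+\delta L,\qquad\log\det\Sigma'\le-D(\Sigma')+\delta L .$$
So the integrand is at most $e^{2\delta n^2}e^{-sD(\Sigma')}(\det\Sigma')^{-n}$. Comparison with (8) proves (14).

*Step 5: Integration over the multipliers.* The function $\Psi(z)=\max_Q\mathcal L_z(Q)$ is smooth and convex. Its Hessian has entries $\langle\Gamma_i,(-\mathcal L_z'')^{-1}\Gamma_j\rangle$, where $\Gamma_i=-a_ia_i^*$ on $S_1$ and $\Gamma_j=Pa_ja_j^*P$ on $J$.

The operator $-\mathcal L_z''$ dominates $Z\mapsto\Sigma Z\Sigma$. So the diagonal entries of the Hessian are at most $(a_i^*Qa_i)^2$ and $(a_j^*PQPa_j)^2$, respectively. On $\mathcal E(z)$, Hadamard's inequality gives
$$\det\nabla^2\Psi(z)\le(4C_1n)^{2d},\qquad d=|S_1|+k .$$

Suppose the path stops at $t$ with multipliers supported on $S_1\cup J$. The penalty vanishes, so complementary slackness gives $\xi_i=\partial_i\Psi(z)$ on $S_1$ and $t-\xi_j=\partial_j\Psi(z)$ on $J$. Condition on the $a_i$. The variables $\xi$ have density at most one, so by the area formula this event has probability at most
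$$(4C_1n)^{2d}\operatorname{vol}\{z>0:\|z\|_1\le C_2,\ \mathcal E(z)\text{ holds}\}.$$
Its expectation is at most
$$\frac{(16C_1^2C_2n^2)^d}{d!}\,\sup_z\mathbb P[\mathcal E(z)].$$
The prefactor is $e^{o(n^2)}$ because $d=o(n^2)$.

There are $e^{o(n^2)}$ choices of $t$, $S_1$ and $k$. By (4), the number of sets $J$ cancels the factor $e^{-kL}$ in (14), up to $e^{o(n^2)}$. Lemma 2(b) now bounds the total probability by $\exp(-(\Lambda(u)-7\delta-o(1))n^2)$. ∎

To separate sets smaller than $s$, append $s$ independent auxiliary columns and use them to fill each set up to size $s$. This changes $L$ by $o(1)$. After discarding the auxiliary columns, we obtain the conclusion of Proposition 4 for every $|S|\le s$.

### C. Proof of the Recovery Guarantees

*Proof of Theorem 2.* Assume first that $u_{\rm S}>R_0$. Choose
$$\max\{R_0,(1-\delta)u_{\rm S}\}<u<u_{\rm S},\qquad s'\sim un^2/L .$$
Then $\Lambda(u)>u$. By (4), there are at most $e^{(u+o(1))n^2}$ sets of size at most $s'$. Proposition 4, with a sufficiently small parameter, and a union bound verify the hypothesis of Lemma 1. This proves (2).

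Otherwise $u_{\rm S}=R_0>0$. Then $L\asymp n$, and we may take $s=\lfloor(1-\delta/2)n\rfloor$. For $|S|=s$ let $\Pi_S$ project onto $\{a_i:i\in S\}^\perp$. For $j\notin S$ and small $\tau>0$,
$$\mathbb P[\|\Pi_Sa_j\|_2^2\le\tau n]\le(2e\tau/\delta)^{\delta n/2}.$$
Choose $\tau$ so that $N^{2n}(2e\tau/\delta)^{\delta n^2/2}\to0$. Then w.h.p., for every $S$, the set $U=\{j:\|\Pi_Sa_j\|_2^2\le\tau n\}$ has at most $2n$ elements.

If $v\ge0$ outside $S$, pairing with $\Pi_S$ gives $\tau n\|v_{U^c}\|_1\le\|\mathcal A(v)\|_*$. Lemma 3 for $v_U$ and (5) then yield
$$\|v\|_1\le C\|\mathcal A(v)\|_*/n .$$
Take $v=x^\sharp-x_S$, where $S$ indexes the $s$ largest entries of $x$. Since $\|\mathcal A(v)\|_*\le2\sqrt n\|E\|_F+C_1n\sigma_s(x)_1$, we obtain (2). ∎

*Proof of the lower bounds in Theorem 1.* For $R_0<\log2$, the bound on $s_{\rm S}$ follows from Theorem 2. For larger $R_0$ it follows from (1), because $\ell(t)\le1/t$ implies $\alpha_{\rm S}(R)=1$ for $R\ge1/e$.

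For $s_{\rm W}$, (1) covers $R_0=1$. Otherwise take $R_0<u<u_{\rm W}$ and $S=[s]$ with $s\sim un^2/L$. We must show that $\mathcal A(v)=0$ and $v_{S^c}\ge0$ imply $v=0$.

If $R_0<\log2$, then $\Lambda(u)>0$. By Proposition 4, w.h.p. all $2^s=e^{o(n^2)}$ subsets of $S$ can be separated. The claim follows from (3).

If $\log2\le R_0<1$, take $Q=\rho_S^{-1}$. For $i\in S$, the variable $a_i^*Qa_i/s$ has law $\mathrm{Beta}(n,s-n)$. Hence w.h.p. $\max_{i\in S}|a_i^*(Q-I)a_i|=o(n)$. Also $\operatorname{tr}\rho_S-n$ is bounded in probability, so Lemma 2(a) gives $\log\det Q=(\lambda(u)+o(1))L$ w.h.p., where $\lambda(u)>1$.

Given such a $Q$, for $j\notin S$ and small $\eta>0$,
$$\mathbb P[a_j^*(Q-I)a_j\le\eta n]\le e^{\eta n}/\det Q=o(1/N).$$
Pairing $\mathcal A(v)=0$ with $Q-I$ therefore gives $\|v_{S^c}\|_1\le o(1)\|v_S\|_1$. On the other hand, Lemma 3 for the first $\lceil e^{n/2}\rceil$ columns and (5) give $\|v_S\|_1\le C\|v_{S^c}\|_1$. Thus $v=0$. ∎

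## V. Failure Above the Thresholds

### A. Covariances with a Second Representation

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $\rho\succ0$ satisfy $D(\rho)\le(1-\delta)L$ and $\|\rho-I\|_F\le\delta L/20$. Take $m\in[N/2,N]$ standard Gaussian vectors independent of $\rho$. W.h.p. $\rho$ is a nonnegative combination of their outer products.*

*Proof.* Otherwise some Hermitian $T$ has $\langle T,\rho\rangle<0$, while the set $\mathcal B_T=\{a:a^*Ta<0\}$ contains none of the vectors. We show that every such set has large measure.

Under $a\sim\mathcal{CN}(0,\rho)$, the variable $X=a^*Ta-\langle T,\rho\rangle$ is a weighted sum of centered exponentials. So $\mathbb EX^4\le9(\mathbb EX^2)^2$, and Hölder's inequality gives
$$\mathbb P[X\le0]\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac1{36}.$$
The log-likelihood ratio with respect to $\mathcal{CN}(0,I)$ has mean $D(\rho)$ and variance $\|\rho-I\|_F^2$. It exceeds $(1-\delta/2)L$ with probability at most $1/100$. Hence $\mathcal B_T$ has standard Gaussian measure at least
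$$\beta=e^{-(1-\delta/2)L}/60 .$$

The $\varepsilon$-net theorem [15] states that $m\ge\max\{d,8/\beta\}$ independent samples hit all sets of measure at least $\beta$ in a class of VC-dimension at most $d$, except with probability $2(2em/d)^d2^{-\beta m/2}$. Here $d=n^2$ and $\beta m\ge n^2e^{\delta L/2}/120$, so this probability tends to zero. ∎

For the strong threshold we must find unusually isotropic sets of columns. The next lemma, proved in Appendix C, shows that a first moment count predicts their existence. Let $\mu_s$ be the standard Gaussian measure on $\mathbb C^{n\times s}$.

**Lemma 6.** *Let $n\le s=o(n^2)$ and $s\log M=O(n^2)$. Let $\mathcal H\subset\{A:\|A\|_o\le3\sqrt s\}$ be closed and invariant under left and right unitary multiplication. Assume $\mu_s(\mathcal H)\ge M^{-s}e^{c'n^2}$ for a fixed $c'>0$. Given $s$ batches of $M$ independent standard Gaussian vectors, w.h.p. one can choose a column from each batch so that the resulting matrix has Frobenius distance $o(n)$ from $\mathcal H$.*

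### B. Proof of the Upper Bounds in Theorem 1

Let $s\sim un^2/L$ with $u>u_{\rm W}$. Then $\lambda(u)<1$ and $\mathbb E\|\rho_s-I\|_F^2=n^2/s=O(L)$. By Lemmas 2(a) and 5, w.h.p. $\rho_s$ is also represented by the columns outside $[s]$. Thus $s_{\rm W}<s$.

Now let $u>u_{\rm S}$, so that $\Lambda(u)<u$. Choose $v$ slightly larger than $\max\{u,u_{\rm W}\}$, and then $\delta>0$, such that
$$\lambda(v)\le1-2\delta,\qquad\kappa:=\int_u^v(\lambda(t)-\lambda(v)+\delta)\,dt<u .$$
Let $b\sim vn^2/L$. We use the standard fact that, for $r\le m$, the singular values of an $r\times m$ Gaussian matrix lie w.h.p. between $\sqrt m\pm(\sqrt r+o(\sqrt m))$. It gives a constant $c_0>0$ with $c_0I\preceq\rho_b\preceq9I$ w.h.p. Define
$$\mathcal H=\{A:\ c_0I\preceq AA^*/s\preceq9I,\ \ |D(AA^*/s)-\lambda(v)L|\le\delta L\}.$$
By (8), the law of $\rho_s$ has density $(\gamma_s/\gamma_b)e^{(b-s)D}$ with respect to that of $\rho_b$. Lemma 2(a) therefore gives $\mu_s(\mathcal H)\ge e^{-(\kappa+o(1))n^2}$.

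For $M=\lfloor N/(4s)\rfloor$ we have $M^s=e^{(u+o(1))n^2}$. By Lemma 6, w.h.p. the first $N/4$ columns contain a submatrix
$$A=A_0+\Delta,\qquad A_0\in\mathcal H,\qquad\|\Delta\|_F^2\le\omega^2sL,$$
for some deterministic sequence $0<\omega\to0$. Put $\rho^0=A_0A_0^*/s$. Then $D(\rho^0)\le(1-\delta)L$, and $\|\rho^0-I\|_F^2\le18L$ by (7).

The perturbation $\Delta$ may create a few small singular values, which we now repair. Singular values are $1$-Lipschitz from the Frobenius norm to $\ell^2$. Hence the eigenvectors of $AA^*/s$ with eigenvalue below $c_0/4$ span a space $V$ of dimension $r=O(\omega^2L)$.

Fix $\gamma>0$ and let $\rho'$ be the empirical covariance of $\lceil\gamma s\rceil$ fresh columns. Since $r=o(s)$, w.h.p. $\|\rho'\|_o\le C^2$ and $y^*\rho'y\ge\|y\|_2^2/4$ on $V$. Set
$$\rho=(1-\tau)AA^*/s+\tau\rho',\qquad\tau=\sqrt\omega .$$
For $y=y_V+y_\perp$ we have
$$y^*\rho y\ge\tfrac{c_0}8\|y_\perp\|_2^2+\tau\big(\tfrac12\|y_V\|_2-C\|y_\perp\|_2\big)_+^2 .$$
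Thus all eigenvalues of $\rho$ are at least a constant times $\tau$, and all but $r$ are at least $c_0/8$. By (7),
$$\|I-\rho^{-1}\|_F^2=O\big(D(\rho)+r/\tau^2\big)=O(D(\rho))+o(L).$$

Moreover $\rho-\rho^0=E_1+E_2$, where $E_2=(1-\tau)\Delta\Delta^*/s\succeq0$ has trace $o(L)$ and w.h.p. $\|E_1\|_F=o(\sqrt L)$. Convexity gives
$$D(\rho)-D(\rho^0)\le\langle I-\rho^{-1},E_1+E_2\rangle\le o(1)\,(D(\rho)+L).$$
So $D(\rho)\le(1-\delta/2)L$ and $\|\rho-I\|_F=o(L)$. By Lemma 5, the unused columns w.h.p. give a second representation of $\rho$. Hence $s_{\rm S}<s+\lceil\gamma s\rceil$. Letting $u\downarrow u_{\rm S}$ and $\gamma\downarrow0$ completes the proof of Theorem 1. ∎

### C. Proof of Theorem 3

Fix $F$ with $1/2<F<1-1/(2+c)$. For a unit vector $\psi$,
$$\mathbb P\big[|\psi^*a|^2\ge F\|a\|_2^2\big]=(1-F)^{n-1}.$$
So a fresh batch of $\lfloor N/n\rfloor$ columns w.h.p. contains $n$ such vectors. We will use boundedly many batches, and we condition on this event for each.

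After rescaling, these vectors have the form $\psi+w$. The $w$ are independent and unitarily invariant in $\psi^\perp$, with $\|w\|_2^2\le(1-F)/F<1$. The average of $q$ of their outer products differs from $\psi\psi^*$ by a matrix of rank at most $q+1$, whose expected trace norm is at most
$$\theta:=\frac{1-F}F+\frac2{\sqrt q}.$$
Fix $q$ such that $\theta<1$.

Start with $Z_0=a_1a_1^*$. Given the spectral decomposition $Z_i=\sum_k\lambda_k\psi_k\psi_k^*$, subtract $\lambda_k$ times such an average for each $k$, using separate batches. This defines $Z_{i+1}$. After $d$ rounds, $Z_d$ involves boundedly many columns and $\mathbb E\|Z_d\|_*\le n\theta^d$.

In one final round use $q_k=\lceil\alpha n|\lambda_k|/(2\|Z_d\|_*)\rceil$ vectors for $\psi_k$. We have $\|\mathbb Eww^*\|_F\le(n-1)^{-1/2}$, and each outer product has Frobenius norm at most $2$. The residual $Z$ therefore satisfies
$$\mathbb E\big[\|Z\|_F^2\mid Z_d\big]\le\|Z_d\|_*^2\Big(\frac1{n-1}+\frac8{\alpha n}\Big).$$
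Thus $Z=\mathcal A(v)$ for an $\alpha n$-sparse $v$ with $v_1=1$, and $\mathbb E\|Z\|_F\le C_\alpha\theta^d\sqrt n$. Since $d$ is arbitrary, Markov's inequality proves the first claim with $x=v_+$ and $x'=v_-$.

An estimator satisfying (2) must return $x'$ from $Y=\mathcal A(x')$. Viewing $Y$ as a noisy observation of $x$ then forces $1\le C\varepsilon\sqrt{n/L}$, which fails for small $\varepsilon$. ∎

## VI. Numerical Values

We have $\int_1^t\ell=\frac12[(t-1)\ell(t)+\log t]$. So, with $\beta=\alpha_{\rm W}(R)$, the value $\alpha=\alpha_{\rm S}(R)$ solves
$$\log\alpha+(\alpha-1)\ell(\alpha)=\log\beta-(\beta+1)R$$
as long as the right-hand side is positive. That side vanishes at $R\approx0.254$. Evaluating the formulas gives:

| $R$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.254 | 0.5 | $\ge1$ |
|---|---|---|---|---|---|---|---|
| $\alpha_{\rm W}$ | 50.3 | 10.3 | 5.34 | 2.86 | 2.33 | 1.40 | 1 |
| $\alpha_{\rm S}$ | 18.6 | 3.90 | 2.07 | 1.18 | 1.00 | 1 | 1 |

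## Appendix A: Wishart Moments

*Proof of Lemma 2.* Direct computation gives
$$\log\frac{\gamma_{m+1}}{\gamma_m}=n\Big[(m+1)\log\Big(1+\frac1m\Big)-1\Big]-\sum_{l=0}^{n-1}\log\Big(1-\frac lm\Big).$$
The first term lies in $[0,n/m]$. The second differs from $-\int_0^n\log(1-y/m)\,dy=n\ell(m/n)$ by at most
$$-\int_{n-1}^n\log(1-y/m)\,dy\le\frac nm(1+\log n).$$
Hence $\log(\gamma_{m+1}/\gamma_m)=(1+o(1))n\ell(m/n)$, uniformly in $m\ge n$. Summation gives the first part of (a).

The other claims follow from Markov's inequality and the identity
$$\mathbb E\,e^{(s-b)D(\rho_s)}=\gamma_s/\gamma_b ,$$
which is immediate from (8). For the second part of (a), take $b=s\pm1$. Part (b) is trivial if $u\ge u_{\rm W}$. Otherwise take $v=u_{\rm W}\le1$.

For the first claim in (c), take $v\in(R_0,u)$, use (4), and let $C_0$ be large. For the second, replace $(u,v)$ by $(K,\delta K/4)$. Since $\lambda(t)\le1/t$, the union bound has exponent at most
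$$n^2\big[K-(1+\delta)(1-\delta/4)K+\log(4/\delta)+o(1)\big].$$
This is negative for large $K$. ∎

## Appendix B: A Lower Bound in Trace Norm

*Proof of Lemma 3.* Fix $1/2<\theta<e^{-R_0}$. Let $h=\lfloor\kappa n\rfloor$, with $0<\kappa\le1/4$ so small that $N\binom n{2h}\theta^{n-2h}\to0$.

*Concentrated vectors.* Apply Gram–Schmidt to a fixed tuple of $r\le2h$ normalized columns $\hat a_i$, obtaining $e_1,\dots,e_r$. The variables $\beta_i=|e_i^*\hat a_i|^2$ are independent with laws $\mathrm{Beta}(n-i+1,i-1)$, where $\beta_1=1$. They satisfy
$$\mathbb E\beta_i^{-(n-2h)}=\binom{n-1}{i-1}\Big/\binom{2h-1}{i-1}\le\binom n{2h}.$$
By a union bound, w.h.p. $\prod_{i\le r}\beta_i\ge\theta^r$ for all such tuples. By the AM–GM inequality, also $\sum_{i\le r}\beta_i\ge\theta r$.

Given $z$, put $w_i=z_i\|a_i\|_2^2$ and order the columns by decreasing $|w_i|$. Extend $\sum_{i\le2h}\operatorname{sgn}(w_i)e_ie_i^*$ by a scalar on the orthogonal complement to a traceless matrix $X$ with $\|X\|_o\le1$. For $i\le2h$ we have $w_i\hat a_i^*X\hat a_i\ge|w_i|(2\beta_i-1)$. Summation by parts gives
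$$\|\mathcal A(z)-\tau I\|_*\ge\langle X,\mathcal A(z)\rangle\ge(2\theta-1)\|w\|_1-2\sigma_{2h}(w)_1 .$$
In view of (5), this proves the lemma unless $\sigma_{2h}(z)_1\ge c_1\|z\|_1$, for a constant $c_1>0$.

*Spread vectors.* Fix such a $z$ with $\|z\|_1=1$, and let $k=\lfloor Kn^2/L\rfloor$. Since $\sum_{r\le k}r^{-1/2}\le2\sqrt k$, for some $r>2h$ the $r$th largest modulus $z_r^*$ satisfies
$$z_r^*\sqrt r\ge\frac{c_1}{2\sqrt k}.$$

Let $B(z)$ be the block of $\mathcal A(z)$ with rows $1,\dots,h$ and columns $h+1,\dots,3h$. This block is unaffected by $\tau I$. Let $A'$ consist of the first $h$ coordinates of the $a_i$. Conditionally on $A'$, the columns of $B(z)$ are independent Gaussian vectors with covariance $A'\operatorname{diag}(z)^2A'^*$.

Hence $\det(BB^*)$ stochastically dominates $(z_r^*)^{2h}\det W_r\det W_{2h}$. Here the $W_m$ are independent $h\times h$ Wishart matrices with $m$ degrees of freedom. For $m\ge2h$,
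$$\mathbb E\det W_m^{-h}=\prod_{l=0}^{h-1}\frac{\Gamma(m-l-h)}{\Gamma(m-l)}\le(2e/m)^{h^2}.$$
Since $\|B\|_*\ge h\det(BB^*)^{1/(2h)}$, it follows that
$$\mathbb P\big[\|B(z)\|_*\le t\,h\sqrt{2h}\,z_r^*\sqrt r\,\big]\le(2et)^{2h^2}.$$
The threshold in this event is at least a constant times $t\sqrt{nL/K}$.

The vectors under consideration have a $1/n$-net in $\ell^1$ of size at most $(5nN)^k$. This is $e^{O(n^2)}$, because $L\ge c\log n$. A small constant $t$ therefore permits a union bound. By (5), the approximation error is at most $C_1=o(\sqrt{nL})$. ∎

## Appendix C: Selecting Columns with a Prescribed Spectrum

*Proof of Lemma 6.* We first pass to a set on which the spectrum is nearly constant. Put $r_i=100^i\sqrt s$, and let $\mathcal H_i$ be the $r_i$-neighborhood of $\mathcal H$. Choose $q\to\infty$ with $r_q=o(n)$. Since $\mu_s(\mathcal H)\ge e^{-O(n^2)}$, some $i<q$ satisfies $\mu_s(\mathcal H_{i+1})\le e^{o(n^2)}\mu_s(\mathcal H_i)$.

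Write $\operatorname{sv}(B)\in\mathbb R^n$ for the ordered singular values of $B$, padded with zeros. Partition $\mathcal H_i$ according to $\operatorname{sv}$ into $e^{O(n\log n)}$ classes, on each of which $\operatorname{sv}$ varies by at most one in $\ell^2$. The heaviest class $\mathcal G$, of measure $p$, satisfies
$$p\ge M^{-s},\qquad\mu_s(\mathcal H_{i+1})\le e^{o(n^2)}p .$$
On $\mathcal G$ we have $\|A\|_o\le4r_i$. Let $\nu=\mu_s(\,\cdot\mid\mathcal G)$.

*Spectra of submatrices.* A sample from $\nu$ lies within distance one of $U_1A_0U_2$, with $A_0\in\mathcal G$ fixed and $U_1,U_2$ Haar unitaries. For $|J|=k$, the map $U\mapsto\operatorname{sv}((A_0U)_J)$ is $4r_i$-Lipschitz. Let $m_k$ be its mean.

By [16], a real $\beta$-Lipschitz function on $U(s)$ exceeds its mean by $t$ with probability at most $e^{-st^2/(12\beta^2)}$. Apply this with $t=24r_i$ to a $1/2$-net of at most $5^n$ directions. We obtain
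$$\nu[A_J\notin\mathcal G_k]\le4^{-s},\qquad\mathcal G_k=\{B\in\mathbb C^{n\times k}:\|\operatorname{sv}(B)-m_k\|_2\le49r_i\}.$$
Thus $\mathcal G'=\{A\in\mathcal G:A_J\in\mathcal G_{|J|}\text{ for all }J\}$ has measure at least $p/2$.

The columns are exchangeable under $\nu$. Han's inequality [18] therefore gives, for the marginal $\nu_k$ of $k$ columns,
$$\mathrm{KL}(\nu_k\|\mu_k)\le\tfrac ks\,\mathrm{KL}(\nu\|\mu_s)\le k\log M .$$
By data processing,
$$(1-4^{-s})\log\frac1{\mu_k(\mathcal G_k)}\le k\log M+\log2 .$$
Hence $\mu_k(\mathcal G_k)\ge M^{-k}/3$ for large $n$.

*Conditional probabilities.* For $B,B'\in\mathcal G_k$ there are unitaries with $\|U_1BU_2-B'\|_F\le98r_i$. If $(B,X)\in\mathcal G$, then $(B',U_1X)\in\mathcal H_{i+1}$. Integrating over $B'\in\mathcal G_k$ gives, for every $B\in\mathcal G_k$,
$$\mu_{s-k}\{X:(B,X)\in\mathcal G\}\le\frac{\mu_s(\mathcal H_{i+1})}{\mu_k(\mathcal G_k)}\le e^{o(n^2)}pM^k. \tag{16}$$

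*Second moment.* Let $Z$ count the selections that lie in $\mathcal G'$, so that $\mathbb EZ\ge M^sp/2$. Group pairs of selections by the set $J$ of batches in which they agree. Then (16) yields
$$\mathbb EZ^2\le\mathbb EZ\sum_{J\subset[s]}M^{s-|J|}\,e^{o(n^2)}pM^{|J|}\le e^{o(n^2)}(\mathbb EZ)^2 .$$
Hence $\mathbb P[Z>0]\ge e^{-o(n^2)}$.

The smallest distance $f$ from a selection to $\mathcal G$ is a $1$-Lipschitz function of the Gaussian vectors. Gaussian concentration gives $\mathbb P[|f-\mathbb Ef|\ge t]\le2e^{-t^2}$. Since $f=0$ when $Z>0$, we get $\mathbb Ef=o(n)$, and so $f=o(n)$ w.h.p. Finally, $\mathcal G$ lies within $r_i=o(n)$ of $\mathcal H$. ∎
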